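# Exponential Lower Bounds for Forward Auction Without Cycle Saturation in Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the nonlinear Resource Allocation Problem (RAP), $N$ divisible resources are sent over arcs with gains to tasks with convex costs. The forward auction of Bangla and Castañón takes a number of steps linear in $K$, the ratio of the largest initial value to the tolerance $\epsilon$. It bids on arcs within $\beta\epsilon$ of the best, and its only nonlocal operation is the saturation of flow generating cycles. We study what is lost when this operation is omitted, for fixed $\beta\in(0,1/2)$, in exact arithmetic and from the empty allocation. On a fixed network with nine sources, two sinks, two-piece linear costs and $O(\log K)$ bits of data, some run makes $K^{\Omega(K)}$ bids. With $N$ sources the bound is $K^{\Omega(NK)}$. This exponent has the optimal order for two sinks, piecewise linear data of polynomial bit length and $N\le K$. There are also instances with exponential or logarithmic costs, and bounded data, on which every run makes at least $2^N$ bids. On the logarithmic instances, even the unmodified auction computes a price with more than $2^N$ bits. In contrast, no cycle ever needs saturating if $\beta\le1/(4NK)$.**

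## I. INTRODUCTION

RAP asks how to divide several resources among tasks when each task responds, with diminishing returns, to a weighted sum of what it receives. Exponential costs give the allocation of search effort [5], and logarithmic costs arise in market equilibrium problems [11].

Bangla and Castañón introduced an auction for RAP in [2] and an asynchronous version in [3]. The main obstacle to its analysis is that a small surplus can travel many times around a flow generating cycle. A bound on the work needed to resolve a cycle was claimed in [4] and reported to be erroneous in [1]. The forward auction of [1] recovers a pseudo-polynomial bound through two changes. It permits bids on nearly best arcs, and it detects cycles and saturates them in one step, as in the $\epsilon$-relaxation method of Tseng and Bertsekas [6].

The cycle step is the only operation of that auction which involves more than a node and its neighbors. One would like to omit it, particularly in the distributed implementation suggested in [1]. On networks without gains, single-arc pushes suffice [8], [9]. With gains, the obvious obstruction is weak. A surplus $g$ needs a number of circuits proportional to $\log(1/g)$, but writing such a number in the input takes $\log(1/g)$ bits. This leaves room for a bound polynomial in $K$ and the input length.

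In this paper, we rule out such a bound by making the auction compute surpluses far smaller than any number in its input. With piecewise linear costs, the choices left open by the algorithm can produce repeated near cancellations. The number of bids is then exponential in $1/\epsilon$ on a network of fixed size, and we prove a matching upper bound. With smooth costs, second best bidding can carry out a quadratically convergent iteration, and no selection rule avoids exponential time. These results concern the auction of [1]. We make no claim about the bidding rules of [2]–[4].

The closest lower bounds we know are polynomial in the corresponding parameters. They are the price wars of the unscaled assignment auction [7] and the examples of Chaudhury and Mehlhorn for market algorithms [12]. The problem itself is tractable: Végh [11] gives a polynomial algorithm for concave generalized flows, and Tardos and Wayne [10] control cycles in a preflow-push method by rounding the gains. Our constructions use two familiar devices. One is the pigeonhole principle for polynomials with coefficients $0,\pm1$, as in the study of number expansions [13]. The other is repeated squaring to create doubly exponentially small numbers, as in [14].

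Section II states the problem. Section III describes the auction and proves the upper bound. Sections IV and V give the two lower bounds, Section VI treats small $\beta$, and Section VII concludes.

## II. PROBLEM FORMULATION

A bipartite graph has $N$ sources, $M$ sinks and $A$ arcs, with at least one arc at each source. Source $i$ has supply $s_i>0$, and arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has a convex non-increasing cost $f_j$ with finite slope at zero. RAP is

$$\min_{\mathbf x\ge0}\ \sum_j f_j(z_j)\quad\text{subject to}\quad \sum_jx_{ij}=s_i,\qquad \sum_ic_{ij}x_{ij}=z_j. \tag{1}$$

The auction keeps source prices $\mu_i$ and sink prices $p_j$. The *value* of an arc is $c_{ij}p_j$, and the *surplus* of a source is $g_i=s_i-\sum_jx_{ij}$. The $\epsilon$-complementary slackness ($\epsilon$-CS) conditions of [1] are

$$-p_j\in\partial f_j(z_j), \tag{2}$$

$$c_{ij}p_j\le\mu_i\ \text{ on all arcs},\qquad c_{ij}p_j\ge\mu_i-\epsilon\ \text{ if }x_{ij}>0. \tag{3}$$

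All runs start, as proposed in [1], from the *empty allocation*: $\mathbf x=\mathbf z=\mathbf 0$, $p_j^0=-f_j'(0^+)$ and $\mu_i^0=\max_jc_{ij}p_j^0$. We write

$$K=\max_i\mu_i^0/\epsilon$$

and assume $K\ge2$. Arithmetic is exact.

## III. FORWARD AUCTION WITHOUT CYCLE SATURATION

Let $\beta\in(0,1/2)$. Except in Section VI, constants in asymptotic notation may depend on $\beta$. An arc is *$\beta$-best* if $c_{ij}p_j>\mu_i-\beta\epsilon$. It is *$\beta$-worst* if $x_{ij}>0$ and $c_{ij}p_j<\mu_i-(1-\beta)\epsilon$. The *admissible graph* consists of the $\beta$-best arcs and the reversals of the $\beta$-worst arcs.

The *local auction* is the forward auction of [1] with its cycle step (Step 3b there) deleted. We take the lists of $\beta$-best and $\beta$-worst arcs to be up to date; [1] caches them to save work.

**Bidding Phase:** Select a source $i$ with $g_i>0$, and repeat the following steps until $g_i=0$. One pass through them is a *bid*.

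*Step 1:* If $i$ has no $\beta$-best arc, *update* its price to $\mu_i=\max_jc_{ij}p_j$.

*Step 2:* Choose a $\beta$-best arc $(i,j)$ and add $g_i$ to its flow. The *bid price* is $(\mu_i-\epsilon)/c_{ij}$ if $i$ has another $\beta$-best arc. Otherwise it is $(v_{sec}-\epsilon)/c_{ij}$, where $v_{sec}$ is the largest value of another arc of $i$, or zero if there is none. Run the allocation phase at $j$.

*Step 3:* If $i$ now has no $\beta$-best arc, update its price.

**Allocation Phase:** Each arc $(k,j)$ with flow has a *cutoff*, equal to the bid price if $k=i$ and to $(\mu_k-\epsilon)/c_{kj}$ otherwise. The arc is *eligible* if $p_j$ is less than its cutoff plus $\beta\epsilon/c_{kj}$. For $k\ne i$, this means that it is $\beta$-worst. While sink $j$ has more inflow than $z_j$, apply the first possible step.

*Step 1:* Choose an eligible arc and return as much of the excess as possible to its source.

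*Step 2:* Lower $p_j$, absorbing the excess into $z_j$ as (2) permits, until the excess is gone or $p_j$ equals the highest cutoff.

A *run* is any execution of these rules, ending when no source has surplus. The following observations are immediate.

1) Prices never rise, and $\epsilon$-CS holds outside allocation phases once Step 3 is complete.
2) An update lowers $\mu_i$ by at least $\beta\epsilon$.
3) Within one bid, every return except possibly the last empties its arc.
4) Between a bid on an arc and a subsequent return on it, its value falls by more than $(1-2\beta)\epsilon$.

With the cycle step, [1, Proposition 2] allows at most $N^2(2A+MC/\beta)$ arc pushes between updates, where $C$ is the ratio of the largest gain to the smallest. By observation 2, this gives $O(N^3(A+MC)K)$ bids. We use this bound only for comparison.

### A. Termination of the local auction

Call a bid *absorbing* if it changes no source price and returns no flow. Call it *plain* if it changes no price or demand, empties no arc, and passes the whole excess to one source other than the bidder. All remaining bids are *special*.

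*Lemma 1:* A run has at most $3AK\left(\frac1\beta+\frac1{1-2\beta}\right)$ special bids.

*Proof:* Each source makes at most $K/\beta$ updates. By observation 4, each arc is emptied at most $K/(1-2\beta)$ times. The same bound holds for the number of bids on an arc that return flow on that arc.

In any other special bid, the sink executes Step 2 and then returns flow to another source. The arc used was not eligible at first, so it became $\beta$-worst during the bid. An arc ceases to be $\beta$-worst only when it is emptied or its source updates. This case therefore occurs at most $1+K/\beta+K/(1-2\beta)$ times per arc. Summing proves the lemma. ■

*Proposition 1:* Suppose that the costs are piecewise linear, and that $\epsilon$, the supplies, gains, slopes and breakpoints are rationals of total bit length $B$. Every run of the local auction makes at most $(NKB)^{O(AK)}$ bids.

*Proof:* Let $W\le2^B$ be the product of the nonzero numerators and denominators of the supplies, gains and breakpoints. During a bid, flows are multiplied by gains, the sink absorbs either everything or enough to reach a breakpoint, and one remainder is divided by a gain. By induction, after $t$ bids all flows, demands and surpluses are integer multiples of $W^{-(2t+1)}$.

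Consider a stretch without special bids that starts after $t$ bids. Place a token on each source with surplus. A plain bid moves a token and an absorbing bid discards it. When two tokens meet, discard one. Give a token at $i$ the weight $(\mu_i-\beta\epsilon)g_i$.

A source that receives flow in this stretch has price above $(1-\beta)\epsilon$. After its first move, a token therefore has weight at least $(1-2\beta)\epsilon W^{-(2t+3)}$. A later move from $i$ through $j$ to $k$ has $p_j>0$ and gives

$$g_k\ \ge\ \frac{c_{ij}p_j}{c_{kj}p_j}\,g_i\ \ge\ \frac{\mu_i-\beta\epsilon}{\mu_k-(1-\beta)\epsilon}\,g_i.$$

This multiplies the weight by at least $1+(1-2\beta)/K$. Weights are at most $K\epsilon2^B$, and $\log K=O(B)$. Hence the stretch contains $O(NKB(t+1))$ bids. Each stretch, together with the next special bid, multiplies $t+1$ by $O(NKB)$. By Lemma 1 there are $O(AK)$ stretches. ■

The token argument also applies to arbitrary costs if sources bid only when their surplus is at least some $\tau\le\max_is_i$. It then gives $O(NAK^2\log(K\max_is_i/\tau))$ bids. Long runs thus require extremely small surpluses, and our lower bounds concern termination with exact feasibility, as in [1].

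## IV. PIECEWISE LINEAR COSTS

In this section and the next, $\epsilon=1$ and $L$ is the least multiple of 16 exceeding $\max\{10^4,3/\beta\}$.

*Proposition 2:* For all integers $m,n\ge1$, there is a RAP with $N=2m+7$ sources, two sinks, two-piece linear costs, $K\le2L^2n$ and bit length $O(N\log(NK))$, on which some run of the local auction makes at least $(2n)^{mn}$ bids.

Taking $m=1$ gives $K^{\Omega(K)}$ bids on a fixed network, where the cycle step would guarantee $O(K)$. More generally, let $K$ be large and $9\le N\le K$. Consider piecewise linear instances with two sinks, at most $N$ sources, ratio at most $K$ and bit length at most $(NK)^2$. By Propositions 1 and 2, their worst-case number of bids is

$$K^{\Theta(NK)}. \tag{4}$$

The run we construct has $n$ periods. Each period shrinks a surplus $m$ times, and then restores the flows at prices one unit lower without losing that surplus.

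### A. The instance

Put

$$P=Ln,\quad \gamma=1+1/P,\quad H=(L-1)n,\quad \sigma=m+1,\quad S=8\sigma^2.$$

The sinks $b$ and $r$ have costs $f_j(z)=-(H+1)\min\{z,d_j\}$. A sink thus absorbs at price $H+1$ until its demand is $d_j$, and absorbs nothing more while its price is positive. The sources are as follows.

| Source | Supply |
|---|---|
| $u_l$, $1\le l\le m$ | $\sigma+1-l$ |
| $v_l$, $1\le l\le m$ | $\gamma(\sigma+1-l)$ |
| $v_0,\ w,\ w',\ e,\ e'$ | $S$ each |
| $y$ | $S/L$ |
| $o$ | $1/(16P)$ |

Every source is joined to both sinks. All gains are 1, except that $c_{yb}=\gamma L$ and $c_{yr}=L$. Let

$$U=\{u_1,\dots,u_m,v_0,\dots,v_m,w,w'\},$$

let $s(U)$ be its total supply, and set $d_b=s(U)-\sigma$ and $d_r=2S$. Then $K=\gamma L(H+1)\le2L^2n$.

### B. Shrinking a surplus

Call $g>0$ *$D$-small* if $2Pg\exp(2D/P)\le1$. The supply of $o$ is $P$-small.

*Lemma 2:* Let $D\ge P$ be an integer and let $g$ be $D$-small. Then $\sum_{t=1}^{2D+1}g\gamma^t\le1$. Moreover, there are $\kappa_1,\dots,\kappa_D\in\{-1,0,1\}$ such that

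$$g'=g\sum_{k=1}^D\kappa_k\gamma^{2k} \tag{5}$$

is positive and $(PD/8)$-small.

*Proof:* The first sum is at most $Pg\gamma^{2D+2}\le2Pg\exp(2D/P)\le1$. Hence the $2^D$ subset sums of $g\gamma^2,\dots,g\gamma^{2D}$ lie in $[0,1]$. They are distinct, because the non-integer rational $\gamma^2$ is not a root of a nonzero polynomial with coefficients $0,\pm1$. Two of them therefore differ by some $g'\in(0,2^{1-D}]$. Since $D\ge P\ge16$,

$$2Pg'\exp(D/4)\le4P\,2^{-D/2}\le1.\qquad■$$

### C. One period

For $0<g\le1$, say that the auction is in state $\Sigma(h,g)$ if the following conditions hold.

1) $p_b=h$, $p_r=h+1$ and $z_b=d_b$. The members of $U\cup\{e\}$ have price $h+1$, and so does $o$ if it has flow. Source $y$ has no flow, and $\mu_y=\gamma L(h+1)$.
2) Only members of $U$ have flow on $b$. The sources $u_l,v_l$ for $l\ge1$, and $w'$, have their whole supplies there. Source $w$ has no surplus and at least $S-g$ on $b$. Source $v_0$ has surplus in $[\sigma-g,\sigma]$ and the rest of its supply on $b$.
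3) Sink $r$ receives $S$ from $e$, and $g$ from either $w$ or $o$. The other $S-g$ units of $d_r$ are either vacant or supplied by $e'$ on a $\beta$-worst arc.

To reach $\Sigma(H,s_o)$ from the empty allocation, let $e$ and $o$ bid on $r$. Then let the members of $U$ bid on $b$, with $v_1$ last. No price changes before this last bid, since $s(U)-\gamma\sigma<d_b$. The last bid lowers $p_b$ to the common cutoff $H$, and we return the excess $\sigma$ to $v_0$.

*Lemma 3:* Let $(L-2)n\le h\le H$, and let $g$ be $D$-small for an integer $D\ge P$. From $\Sigma(h,g)$ the local auction can reach $\Sigma(h-1,g^*)$, with the names $w,w'$ and $e,e'$ exchanged, where $g^*$ is $D(P/8)^m$-small. It makes at least $D(P/8)^{m-1}$ bids on the way.

*Proof:* The period has three parts.

*Creating a cycle.* Select $y$. It has no $\beta$-best arc, so it updates. Its value for $r$ exceeds its value for $b$ by

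$$\Delta=L(h+1)-\gamma Lh=L-h/n\in[1,2].$$

It therefore bids on $r$, with bid price

$$q=\frac{\gamma Lh-1}{L}=h+1-\frac{\Delta+1}{L}>h+1-\beta.$$

Of the $S$ units arriving at $r$, the amount $S-g$ fills the vacancy or displaces $e'$ completely. The other sources on $r$ have cutoff $h$. Thus $p_r$ falls to $q$, and $g/L$ is returned to $y$. Source $y$ updates to $\mu_y=\gamma Lh$ and bids this surplus on $b$, where it arrives as $\gamma g$.

At these prices, each member of $U$ has a $\beta$-best arc to $r$, and its arc to $b$ is $\beta$-worst whenever it has flow. For $y$ the roles of the sinks are reversed. Suppose a member of $U$ bids a surplus $a$ on $r$. Then $a/L$ is returned to $y$, which bids it on $b$. We call the resulting excess $\gamma a$ at $b$ a *delivery*. It can be returned to any members of $U$ with flow on $b$, in any order. No price changes in this process.

*Shrinking the surplus.* Perform stages $l=1,\dots,m$. Stage $l$ begins with a delivery $\gamma g$, where $g$ and $D$ now denote their current values. At that time $u_l$ and $v_l$ have their whole supplies on $b$, and $w$ has no surplus. Take the coefficients from Lemma 2.

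For $t=1,\dots,2D$, return the delivery $g\gamma^t$

- to $u_l$, if $t=2k-1$ and $\kappa_k=-1$;
- to $v_l$, if $t=2k$ and $\kappa_k=1$;
- to $w$, otherwise.

The recipient bids at once, producing the next delivery. Return the last one, $g\gamma^{2D+1}$, to $v_0$.

Let $X$ and $Y$ be the flows of $u_l$ and $v_l$ that remain on $b$. By Lemma 2, both are at least $s_{u_l}-1\ge1$. Since $s_{v_l}=\gamma s_{u_l}$, equation (5) gives

$$\gamma X-Y=g'. \tag{6}$$

Source $v_{l-1}$ now has surplus in $[s_{u_l},2\sigma]$. For $l=1$, this follows from condition 2 and the delivery just returned to $v_0$. For $l>1$, its surplus is the $Y$ of the preceding stage, as we are about to arrange.

Let $v_{l-1}$ bid. Its delivery exceeds $X$. Use it to empty $(u_l,b)$, and return the rest to $v_0$. Next let $u_l$ bid its surplus $X$, and use the delivery to empty $(v_l,b)$. This leaves $v_l$ with surplus $Y$. By (6), exactly $g'$ remains at $b$. If $l<m$, return it to $w$, whose bid starts the next stage with $(g',PD/8)$ in place of $(g,D)$. If $l=m$, return it to $w'$ and call it $g^*$.

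The deliveries of a stage total at most $1+4\sigma+2\sigma\le7\sigma$. Those of all stages total less than $S-\sigma$. Hence the arcs from $v_0,w,w'$ to $b$, and the arc $(y,r)$, always carry enough flow for these returns. The last stage alone makes the number of bids claimed.

*Restoring the flows.* First let $e'$, which has no flow, bid on $r$. After any update, this is its only $\beta$-best arc, and its bid price is $h-1$. Sink $r$ empties the arc of $y$ and lowers its price to $h$. All earlier arcs into $r$ that still carry flow are now eligible. Empty all of them except that of $e$. This uses the excess exactly, since $d_r=2S$. Source $e'$ then updates to $h$.

Source $w'$ had no flow on $r$, so its surplus is still exactly $g^*$. Let it update to $h$ and bid on $r$. The sink returns $g^*$ to $e$, whose arc remains $\beta$-worst.

Every other member of $U$ has surplus. Indeed, $u_l$ and $v_l$ for $l\ge1$ have no flow, while $v_0$ and $w$ have just had their flows on $r$ returned. Let these sources bid on $b$, once each, with $v_1$ last. Each first updates to $p_r=h$. Sink $b$ returns flow first to members of $U$ that still have price $h+1$. When these have none left, it lowers its price to the cutoff of $y$ and returns flow to $y$. This cutoff is $h-1/(\gamma L)>h-\beta$. Thus $b$ remains $\beta$-best for sources with price $h$, and their arcs are not eligible.

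Before $v_1$ bids, sources with price $h$ have at most $s(U)-\gamma\sigma<d_b$ on $b$, so the price falls no further. With its bid they have $s(U)-g^*=d_b+\sigma-g^*$. The arc of $y$ is therefore emptied, and $p_b$ falls to $h-1$. Return the excess $\sigma-g^*$ to $v_0$. Conditions 1–3 now hold for $(h-1,g^*)$, with the names exchanged. ■

*Proof of Proposition 2:* Apply Lemma 3 for $h=H,\dots,H-n+1$, starting with $g=s_o$ and $D=P$. The last period makes at least $P(P/8)^{mn-1}\ge(2n)^{mn}$ bids. Each of the $O(N)$ input numbers has $O(\log(NK))$ bits. ■

### D. $\epsilon$-Scaling

Between scaling phases, the method of [1] recalls the flow on arcs that violate the new tolerance. This does not prevent the run above.

*Corollary 1:* Fix a schedule $\epsilon^0>\epsilon^1>\cdots$ and an index $k$ with $\epsilon^k<\beta\epsilon^0$. For all $m,n\ge1$, there is a piecewise linear instance with $2m+8$ sources, four sinks and initial values at most $2L^2n\epsilon^k$, on which the local auction can make $(2n)^{mn}$ bids in the phase with tolerance $\epsilon^k$.

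*Proof:* Multiply the costs above by $\epsilon^k$, and choose $\lambda$ with $\epsilon^k<\lambda<\min\{2\epsilon^k,\epsilon^{k-1},\beta\epsilon^0\}$. Add a sink $a$ with cost $-\min\{z,d\}$, joined to each old source $i$ with gain $\mu_i^0-\lambda$. Take $d$ larger than the total these sources can send. Add a sink $a'$ with cost $-z$. Add one source, with gain $\lambda+\epsilon^k/2$ to $a$, gain $\epsilon^k/2$ to $a'$, and enough supply to overfill $a$.

In the first phase, the old sources may bid on $a$ and the new source on $a'$. No price changes, and every arc used has value $\mu_i^0-\lambda$. This feasible solution persists until the tolerance is $\epsilon^k$. All flow is then recalled, and the demands fall to zero at unchanged prices. Let the new source bid first. Its bid price is negative, so it drives $p_a$ to zero. The old sources can now follow the run of Proposition 2. ■

## V. EXPONENTIAL AND LOGARITHMIC COSTS

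The preceding run depends on unfavorable choices. With smooth costs, including the exponential costs used in the experiments of [1], no choices are favorable.

*Proposition 3:* For every $N\ge3$, there is a RAP with $N$ sources, $N$ sinks and $3N-2$ arcs on which every run of the local auction makes at least $2^N$ bids. Its data come from a finite set that depends only on $\beta$, and $K<6L$. The costs can be all exponential, or all logarithmic with rational data.

*Proof:* Let $n=N-2$. We use either

$$f_j(z)=-V_j\ln(z+V_j/p_j^0)\qquad\text{or}\qquad f_j(z)=V_jp_j^0\exp(-z/V_j).$$

In the second case, dividing the gains into $j$ by $V_j$ gives costs of the form $v_j\exp(-z)$ without changing any run. The demand at a price $p\le p_j^0$ is

$$\Theta_j(p)=V_j\big(\psi(p)-\psi(p_j^0)\big),$$

where $\psi(p)=1/p$ or $\psi(p)=-\ln p$, respectively. The sinks are as follows.

| Sink | $p_j^0$ | $V_j$ |
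|---|---|---|
| $a_1,\dots,a_n$ | $4$ | $1$ |
| $b$ | $3$ | $1/20$ |
| $r$ | $2+1/L$ | $4$ (logarithmic), $2$ (exponential) |

Write $\Theta_a$ for the common demand function of the $a_k$. The sources are as follows.

| Source | Arcs | Supply |
|---|---|---|
| $u_k$, $1\le k\le n$ | to $a_k$ and $r$, gain 1 | $\Theta_a(1)$ |
| $w$ | to every sink, gain 1 | $\Theta_b(1)$ |
| $y$ | to $b$, gain $2L-2$; to $r$, gain $L$ | $(\Theta_r(2-3/L)-\Theta_r(2))/L$ |

In both cases $|\Theta_r'|$ is decreasing, equals 1 at $p=2$, and is at most $4/3$ on $[2-3/L,2]$. Direct evaluation gives

$$s_w<\Theta_a(3.5),\qquad s_y\ge3/L^2,\qquad(2L-2)s_y\le8/L<\Theta_b(2.75). \tag{7}$$

We follow an arbitrary run. Inductively, until $y$ bids on $r$, we have $p_r=2+\delta$ with $0<\delta\le1/L$, and all cutoffs at $r$ are at most $1+1/L$.

*Early bids by $w$ and $y$.* Suppose $w$ is selected while some $u_k$ has not been. Its $\beta$-best arcs lead to sinks $a_k$ of such sources, which have price 4. Its bid price is at most 3. By (7), its whole supply is absorbed at a price above $3.5$, and its cutoff afterwards exceeds $2.5$.

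Similarly, suppose $y$ is selected before $w$ has bid on $b$. It must bid on $b$, with bid price below 2. Its whole supply is absorbed at a price above $2.75$, and its cutoff afterwards exceeds $2.5$. We show next that these early bids are later returned in full.

*The sources $u_k$.* When selected, $u_k$ must bid on $a_k$, with bid price $1+\delta$. If $w$ has flow there, the price first falls to the cutoff of $w$. The excess at that price is larger than $s_w$, because $s_{u_k}=\Theta_a(1)$. So the arc of $w$ is emptied. In either case the price then falls to $1+\delta$, and $\psi(1)-\psi(1+\delta)$ is returned to $u_k$.

Source $u_k$ updates to $2+\delta$ and bids this remainder on $r$. It is absorbed at the price $2+\delta'$ given by

$$\Theta_r(2+\delta')=\Theta_r(2+\delta)+\psi(1)-\psi(1+\delta).$$

The solution in the two cases is

$$\delta'=\frac{2\delta^2}{4+6\delta+\delta^2}\qquad\text{or}\qquad\delta'=\frac{(\sqrt{1+\delta}-1)^2}{\sqrt{1+\delta}}. \tag{8}$$

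Thus $0<\delta'\le\delta^2$. After all $n$ of these sources have been selected, in any order,

$$p_r=2+\delta,\qquad 0<\delta\le L^{-2^n}. \tag{9}$$

From now on $\delta$ denotes this number. Every $a_k$ has price at most $1+1/L$.

*The source $w$.* At its next selection, $w$ has no flow. It updates and must bid on $b$, with bid price $1+\delta$. As above, any flow of $y$ is returned in full, and $p_b$ falls to $1+\delta$. Then $w$ updates to $2+\delta$ and bids its remainder on $r$. This remainder is one twentieth of what another source $u_k$ would bid there. By (8), the resulting price $\bar p$ of $r$ lies in $(2,2+\delta)$.

*The source $y$.* Only $y$ has surplus now. Its value for $r$ exceeds $2L$, and its value for $b$ is below $2L-1$. It updates and must bid on $r$, with bid price

$$q=2-3/L+\rho\delta,\qquad\text{where }\rho=2-2/L.$$

The amount $g$ that $r$ cannot accept at price $q$ satisfies

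$$Lg=\big[\Theta_r(2-3/L)-\Theta_r(q)\big]-\big[\Theta_r(2)-\Theta_r(\bar p)\big].$$

The first bracket lies in $[\rho\delta,4\rho\delta/3]$, and the second lies in $[0,\delta]$. Hence $0<g<3\delta/L$. So $p_r$ falls to $q$, the amount $g$ is returned, and $y$ updates to $(2L-2)p_b$.

*Circulation.* The only $\beta$-best arc of $y$ is now $(y,b)$. The only one of $w$ is $(w,r)$, since $\mu_w-q<3/L<\beta$. The only eligible arcs at $b$ and $r$ are $(w,b)$ and $(y,r)$. The single remaining surplus must therefore follow

$$y\to b\to w\to r\to y$$

until one of these two arcs is empty. Each circuit takes two bids, changes no price, and multiplies the surplus by $\rho<2$. Initially $x_{wb}=\Theta_b(1+\delta)>1/40$. After $t$ circuits,

$$x_{yr}>\frac3{L^2}-\frac{3\cdot2^{t+1}\delta}{L},\qquad x_{wb}>\frac1{40}-3\cdot2^{t+1}\delta.$$

For $t=2^{n+1}$, (9) and $L>2^{13}$ give $2^{t+1}\delta\le1/L$. Both flows are still positive after $2^{n+2}=2^N$ bids. ■

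In these instances, simple paths have at most eight nodes, and simple cycles have gain $1$ or $\rho^{\pm1}$. The gain parameters $C$ and $\Gamma$ in the bounds of [1] are therefore bounded independently of $N$. The example also shows that, without rounding, those bounds cannot be extended from arithmetic operations to bit operations.

*Corollary 2:* On the logarithmic instances of Proposition 3, every run of the forward auction, with its cycle step included, computes a rational price whose denominator has more than $2^N$ bits.

*Proof:* Consider a moment at which an arc is chosen for a bid, up to the last bid of the sources $u_k$. Every $\beta$-worst arc has the form $(u_k,a_k)$, and the only $\beta$-best arc of its source leads to $r$. Sink $r$ has no $\beta$-worst arc. The admissible graph is thus acyclic, and the cycle step is not invoked. The auction reaches (9), where $\delta$ is rational by (8). The denominator of $p_r$ is at least $L^{2^n}>2^{2^N}$. ■

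## VI. DEPENDENCE ON $\beta$

Both constructions let a sink price fall while a bidder on that sink keeps its old price. If $\beta$ is small enough, this cannot create a cycle.

*Proposition 4:* Let $0<\beta\le1/(4NK)$. In every run from the empty allocation, the admissible graph is acyclic whenever an arc is chosen for a bid. The local auction then makes $O(N^3AK/\beta)$ bids, with an absolute implied constant.

*Proof:* Suppose there is a simple cycle with $\beta$-best arcs $(i_l,j_l)$ and $\beta$-worst arcs $(i_l,j_{l-1})$, indexed cyclically. Then $N\ge2$, so $\beta\le1/16$. Let $F_l$ and $G_l$ be the values of these two arcs of $i_l$. We have

$$(1-2\beta)\epsilon<F_l-G_l\le F_l\le K\epsilon.$$

Number the cycle so that, among its $\beta$-worst arcs, that of $i_1$ received a bid most recently. When that arc was chosen, the price of $j_l$ was $\lambda_l$ times its present price, with $\lambda_l\ge1$. The chosen arc was $\beta$-best, and the other $\beta$-worst arcs of the cycle already carried flow. By (3),

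$$\lambda_lF_l-\lambda_{l-1}G_l\le\epsilon_l,$$

where $\epsilon_1=\beta\epsilon$ and $\epsilon_l=\epsilon$ otherwise. It follows that

$$F_l(\lambda_l-\lambda_{l-1})\le\epsilon_l-\lambda_{l-1}(F_l-G_l)<\epsilon_l-(1-2\beta)\epsilon.$$

Dividing by $F_l$ and summing around the cycle gives

$$0<\frac{2N\beta}{1-2\beta}-\frac{1-3\beta}{K}\le\frac4{7K}-\frac{13}{16K},$$

a contradiction.

For the count, use the tokens of Proposition 1. A stretch without special bids contains at most $N$ absorbing bids. Between these, the admissible graph is fixed and acyclic, so each token moves fewer than $N$ times. Lemma 1 completes the proof. ■

Thus $\beta=1/(4NK)$ gives a bound polynomial in $N$, $A$ and $K$. On the other hand, for $\beta\le10^{-4}$ the instances of Proposition 3 have $\beta<24/K$. The condition in Proposition 4 cannot be relaxed by more than a factor $O(N)$.

## VII. CONCLUSIONS

For fixed $\beta$ and exact feasibility, the pseudo-polynomial bound of [1] does not survive the removal of cycle saturation. On a fixed network, the worst case rises from $O(K)$ bids to $K^{\Theta(K)}$ for piecewise linear data of polynomial bit length. With exponential or logarithmic costs, no selection rule restores a polynomial bound.

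Two questions remain. The first is whether a simple selection rule makes the local auction pseudo-polynomial for piecewise linear costs, since Proposition 2 exhibits only one bad run. The second is where, between the orders $1/(NK)$ and $1/K$, the parameter $\beta$ first permits exponential behavior.
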